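\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries On the rate of convergence of linear and of efficiently computable estimates in a recurrent regression problem}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
The prediction of a time series generated by a smooth contractive recursion with an unobserved state is studied. Without restrictions on the estimate, the excess risk decays like a power of the sample size $n$. It is shown that the optimal rate of linear estimates, which include reservoir computing, is only $\exp(-(1+o(1))\gamma_n)$, where $\gamma_n=2p\sqrt{2\log(1/\lambda)\log(n)/d}$. Here $p$ is the smoothness, $\lambda$ the contraction factor and $d$ the input dimension. An estimate computable in polynomial time is constructed which improves the exponent by the factor $\sqrt{\max\{2,p\}}$, and a lower bound with the same factor is proven for all estimates of low polynomial degree. Finally, a polynomial time estimate with any polynomial rate would solve the problem of learning parity with noise in dimension $r$ in time $2^{O(\sqrt r)}$.

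\section{Introduction}

\subsection{Scope of this paper}
A recurrent neural network compresses a long past into a state of fixed size. Kohler and Krzy\.zak (2020) turned this idea into a statistical guarantee. In their model the regression function arises from a $p$--smooth recursion over the last $k$ inputs, each of dimension $d$. They proved that a recurrent least squares estimate attains the rate $n^{-2p/(2p+d+1)}$ up to a logarithmic factor. The exponent does not involve $k$, and in this sense the curse of dimensionality is avoided.

Their estimate is a global minimizer of a nonconvex empirical risk. In practice one either uses a local search, or one fixes the recurrent weights and fits only a linear output layer, as in reservoir computing (Jaeger and Haas (2004)). In this paper we determine how much of the guarantee remains for linear estimates and for estimates which can be computed. We take $k=\infty$, since it is for long memory that a rate free of $k$ matters.

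\subsection{A regression problem with dependent data}
Fix $d\in\N$, $p>1$, $\lambda\in(0,1)$ and a constant $C$ which is sufficiently large in terms of $d$ and $p$. Let $X_t$ $(t\in\Z)$ be independent and identically distributed (i.i.d.) with an arbitrary distribution on $[0,1]^d$. Let the errors $\epsilon_t$ be i.i.d.\ and independent of the inputs, with $\EXP\epsilon_t=0$ and $\EXP\exp(\epsilon_t^2/4)\le2$. We assume
\begin{equation}\label{model}
Z_t=H(X_t,Z_{t-1}),\qquad Y_t=m_t+\epsilon_t,\qquad m_t=G(X_t,Z_{t-1}),
\end{equation}
where $G,H:\R^d\times\R\to\R$ satisfy
\begin{equation}\label{class}
\|G\|_{C^p}\le C,\qquad\|H\|_{C^p}\le C,\qquad|\partial_zH(x,z)|\le\lambda .
\end{equation}
The state $Z_t$ is the limit for $k\to\infty$ of the recursion started with the value $0$ at time $t-k$. It is not observed.

An estimate $\hat Y$ predicts $Y_{n+1}$ from $(X_1,Y_1),\dots,(X_n,Y_n)$ and $X_{n+1}$. Its maximal excess risk is
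\[
\RR_n(\hat Y)=\sup\big(\EXP|Y_{n+1}-\hat Y|^2-\EXP\epsilon_{n+1}^2\big)=\sup\EXP|\hat Y-m_{n+1}|^2,
\]
where the supremum is taken over all models described above.

\subsection{Linear, low degree and efficient estimates}
An estimate has \emph{degree $D$} if it is a polynomial of degree at most $D$ in $Y_1,\dots,Y_n$. Its coefficients may be arbitrary measurable functions of the inputs and of auxiliary randomness. Estimates of degree one are called \emph{linear}. Examples are kernel and nearest neighbor estimates, Volterra series regression, kernel ridge regression, and input driven reservoirs of any size with a ridge output layer, as long as the tuning does not use the $Y_t$. Estimates of slowly growing degree are a standard model for efficient algorithms in which unconditional lower bounds can be proven (Schramm and Wein (2022)).

An estimate is \emph{efficient} if a randomized polynomial time algorithm computes it from the data rounded to $n$ binary places.

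\subsection{Main results}
Set
\[
\gamma_n=2p\cdot\sqrt{\frac{2\cdot\log(1/\lambda)\cdot\log n}{d}}\qquad\mbox{and}\qquad\theta=\max\{2,p\}.
\]
Theorem \ref{th1} shows that the best linear estimate has risk $\exp(-(1+o(1))\gamma_n)$, which decays more slowly than every power of $n$. Theorem \ref{th2} shows that efficient estimates come arbitrarily close to the exponent $\sqrt\theta\cdot\gamma_n$, and that estimates of degree $\exp(o(\sqrt{\log n}))$ cannot exceed it. Theorem \ref{th3} shows that no efficient estimate can replace $\sqrt{\log n}$ by a higher power of $\log n$, unless learning parity with noise has a subexponential algorithm. All of this holds already for a scalar input and for arbitrarily strong contraction.

The constants can be read as follows. The function $G$ may oscillate with frequency $\lambda^{-L}$ and amplitude $\lambda^{pL}$. The input at lag $j$ then matters at resolution $\lambda^{L-j}$, so about $\lambda^{-dL^2/2}$ input histories have to be told apart. A linear estimate needs that many observations. Our efficient estimate needs only the $\theta$-th root of this number.

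\subsection{Discussion of related results}
For fixed $k$ the model of Kohler and Krzy\.zak (2020) is a composition model of the kind studied by Bauer and Kohler (2019) and Schmidt-Hieber (2020). Further risk bounds for recurrent networks are due to Jiao, Wang and Yan (2024) for smooth functions of a fixed window, and to Chen et al.\ (2026) for nonlinear autoregressive moving average models. These are statistical guarantees, not bounds on running time. Gonon, Grigoryeva and Ortega (2020) bound the generalization error of reservoir computing. That linear estimates can be suboptimal by a power of $n$ is well known, see Donoho and Johnstone (1998) and Hayakawa and Suzuki (2020). In our model they have no polynomial rate at all.

Noisy parities were used to show hardness for automata and hidden Markov models by Kearns et al.\ (1994) and Mossel and Roch (2005); see Han, Jiang and Wu (2024) for prediction. There the number of states grows, whereas we consider one fixed class of smooth scalar contractions. Periodic link functions are a known source of hardness in high dimension (Song, Zadik and Bruna (2021)). We are not aware of an earlier determination of the linear rate, or of matching efficient and low degree bounds, in a nonparametric recurrent model.

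Several of our tools are borrowed. Lemma \ref{le2} adapts the idea of sparse grids (Smolyak (1963)) to compositions. The greedy iteration goes back to Frank and Wolfe (1956) and Jones (1992). Saving a square root by viewing a tensor as a matrix is familiar from tensor completion (Barak and Moitra (2016)). The Vandermonde encoding in the proof of Theorem \ref{th3} is that of Jain, Lin and Saha (2024), see also Bangachev et al.\ (2024). The main new ingredients are the expansion in Lemma \ref{le2} and the small ball bound in Lemma \ref{le4}.

\subsection{Notation}
Write $p=q+s$ with $q\in\N$ and $s\in(0,1]$. Then $\|f\|_{C^p}$ is the smallest number which bounds all partial derivatives of $f$ of order $0,\dots,q$ and the H\"older constants, for the exponent $s$, of those of order $q$. The maximum norm of a vector is $\|x\|$, its first component is $x^{(1)}$, and $x^{\bj}$ is a monomial of total degree $|\bj|$. The convex hull of $\A$ is $\conv\A$, and $T_1$ is truncation to $[-1,1]$. The letter $c$ denotes positive constants which depend only on $d,p,C,\lambda$ and may change from line to line. Numbered constants stay fixed.

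\subsection{Outline of the paper}
Section \ref{se2} introduces the estimates, Section \ref{se3} states the results, and Section \ref{se4} contains the proofs.

\section{Definition of the estimates}\label{se2}
The estimates depend on $\ell\in\N$ and on $\Lambda\in\{1/2,1/4,\dots\}$. Later $\ell$ will be fixed and $\Lambda$ will tend to zero. With the integer $c_1=c_1(p)\ge p$ of Lemma \ref{le2} set
\[
b=\Big\lceil\frac{\log\Lambda}{\log\lambda}\Big\rceil,\quad I=\lceil p\ell\rceil,\quad M=\Lambda^{-db},\quad R=c_1\ell+2,\quad V=\Lambda^{-R^2}.
\]
We use windows $x=(x_0,\dots,x_{Ib})$, where $x_j\in[0,1]^d$ is the input at lag $j$. Block $0$ consists of $x_0$, and block $i\in\{1,\dots,I\}$ of $x_{(i-1)b+1},\dots,x_{ib}$. For $\nu=(\nu_0,\dots,\nu_I)\in\N^{I+1}$ let $\Pi(\nu)$ be the partition of the set of windows into boxes whose sides in block $i$ have length $\Lambda^{\nu_i}$. It has at most $M^{\nu_0+\dots+\nu_I}$ cells. Integers are added to $\nu$ componentwise. We call $(\nu,\mu)\in\N^{I+1}\times\N^{I+1}$ \emph{admissible} if, for all $i$,
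\begin{equation}\label{adm}
\nu_i\le\mu_i\le c_1\ell,\quad\mu_i\ge\mu_{i-1}-1,\quad
\sum_{i=0}^I\mu_i\le\frac{\ell^2}{2}+c_1\ell,\quad\sum_{i=0}^I\nu_i\le\frac{\ell^2}{2p}+c_1\ell .
\end{equation}

Set $\bX_t=(X_t,\dots,X_{t-Ib})$ and $N=\lfloor n/(Ib+1)\rfloor-1$. For training we use $(\bX_t,Y_t)$ for the first $N$ positive multiples $t$ of $Ib+1$. The corresponding empirical inner product and norm are $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$. The training windows are i.i.d., and the training data are independent of $\bX_{n+1}$. Each estimate has the form $\hat Y=\hat f(\bX_{n+1})$.

\emph{The linear estimate.} Let $\varphi(x)\in\R^K$ be the vector of all functions $1_Q(x)\cdot\tilde x^{\bj}$, where $(\nu,\mu)$ is admissible, $Q\in\Pi(\mu+3)$ and $|\bj|\le2I$. Here $\tilde x$ denotes the coordinates of $x$ after its cell has been rescaled to the unit cube. We set $\hat f=\hat\beta^T\varphi$, where $\hat\beta$ minimizes
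\begin{equation}\label{ridge}
\|Y-\beta^T\varphi\|_N^2+\frac{V^2}{N}\cdot\beta^T\beta .
\end{equation}

\emph{The first dictionary.} For admissible $(\nu,\mu)$ fix an index $i^*\in\{0,\dots,I-1\}$ which minimizes $|\sum_{i\le i^*}\mu_i-\sum_{i>i^*}\mu_i|$. Write the cells of $\Pi(\mu+3)$ as $Q\times Q'$, where $Q$ refers to the blocks $0,\dots,i^*$. The set $\A_1$ consists of all functions which, for some admissible pair, some $|\bj|\le2I$ and some maps $\sigma,\sigma'$ into $\{-1,1\}$, are given by
\[
x\mapsto\sigma(Q)\cdot\sigma'(Q')\cdot\tilde x^{\bj}\qquad(x\in Q\times Q').
\]

\emph{The second dictionary.} Set $c_2=\lceil C\rceil+1$. Choose polynomials $P_0,\dots,P_{Ib}$ on $\R^{d+1}$ of degree at most $R$ with coefficients in $\Lambda^R\Z\cap[-V,V]$, and half-open intervals $J_0,\dots,J_I$ with endpoints in $\Lambda^R\Z\cap[-c_2,c_2]$. Put $y_{Ib+1}=0$ and $y_j=P_j(x_j,y_{j+1})$. Let $\mathcal L$ be the list of all functions
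\[
x\mapsto\pm T_1(y_0/c_2)\cdot\prod_{i=0}^I1_{J_i}(y_{ib+1})
\]
obtained in this way. A function belongs to $\A_2$ if, for some admissible pair, it coincides on each cell of $\Pi(\nu+1)$ with a member of $\mathcal L$. The member may depend on the cell.

\emph{The efficient estimate.} Let $\A=\A_1$ if $p\le2$ and $\A=\A_2$ otherwise. Alon and Naor (2006) give a deterministic polynomial time algorithm which, for a rational matrix $(a_{ij})$, finds signs for which $\sum a_{ij}\sigma_i\sigma'_j$ is at least $c_3$ times its maximum over all signs. Here $c_3\in(0,1)$ is an absolute constant. Starting from $f_0=0$, we choose $a_j\in\A$ with
\begin{equation}\label{oracle}
\langle Y-f_j,a_j\rangle_N\ge c_3\cdot\max_{a\in\A}\langle Y-f_j,a\rangle_N
\end{equation}
and set
\begin{equation}\label{greedy}
f_{j+1}=\frac{j}{j+2}\cdot f_j+\frac{2}{j+2}\cdot\frac{V}{c_3}\cdot a_j,\qquad\hat f=f_N .
\end{equation}

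\section{Main results}\label{se3}

\begin{theorem}\label{th1}
As $n\to\infty$,
\[
\inf_{\hat Y\ \mathrm{linear}}\RR_n(\hat Y)=\exp\big(-(1+o(1))\cdot\gamma_n\big).
\]
\end{theorem}

\begin{theorem}\label{th2}
Let $\eta>0$.

\noindent\textbf{a)} There is an efficient estimate such that, for all sufficiently large $n$,
\[
\RR_n(\hat Y)\le\exp\big(-(\sqrt{\max\{2,p\}}-\eta)\cdot\gamma_n\big).
\]
\textbf{b)} Let $D_n\in\N$ satisfy $\log D_n=o(\sqrt{\log n})$. For all sufficiently large $n$, every estimate of degree $D_n$ satisfies
\[
\RR_n(\hat Y)\ge\exp\big(-(\sqrt{\max\{2,p\}}+\eta)\cdot\gamma_n\big).
\]
\end{theorem}

In \emph{learning parity with noise} (LPN) in dimension $r$, one has to find $\mathbf s\in\FF_2^r$ from independent samples $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e)$. Here $\mathbf a$ is uniform on $\FF_2^r$, and $e$ is an independent bit which equals one with probability $1/4$. The standard benchmark is the running time $2^{O(r/\log r)}$ of Blum, Kalai and Wasserman (2003).

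\begin{theorem}\label{th3}
Let $\kappa\in(1/2,1]$ and $c_4>0$. Assume that an efficient estimate satisfies $\RR_n(\hat Y)\le\exp(-c_4\cdot(\log n)^\kappa)$ for all sufficiently large $n$. Then LPN in dimension $r$ can be solved in time $\exp(O(r^{1/(2\kappa)}))$, for every $\mathbf s$, with probability tending to one.
\end{theorem}

\noindent\textbf{Remark 1.} The slow rates are caused only by the restrictions on the estimate. By (\ref{class}), $m_t$ depends Lipschitz continuously on $(G,H)$ in the supremum norm, and it is determined up to $1/n$ by the last $c\log n$ inputs. The usual entropy bound for H\"older balls therefore gives a $\delta$--cover of the regression functions whose logarithmic size is at most $c\,\delta^{-(d+1)/p}$. Lemma \ref{le1} a), applied with exhaustive search over this cover, yields the polynomial rate $(\log n/n)^{2p/(4p+d+1)}$. We do not need the best exponent here.

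\medskip
\noindent\textbf{Remark 2.} The lower bounds in Theorems \ref{th1} and \ref{th2} use uniformly distributed inputs, standard normal errors, and a recursion of the form $Z_t=\lambda Z_{t-1}+g(X_t)$. So they hold already for a first order linear filter placed between two static nonlinearities. The proof of Theorem \ref{th3} uses discrete inputs.

\medskip
\noindent\textbf{Remark 3.} Theorems \ref{th1} and \ref{th2} need no complexity assumption. Theorem \ref{th2} b) does not cover all efficient estimates, and the estimate of part a) is not itself of low degree. Thus we do not prove that the factor $\sqrt\theta$ is optimal among all efficient estimates. For that class, Theorem \ref{th3} shows that the power $1/2$ of $\log n$ is optimal if LPN requires time $\exp(r^{1-o(1)})$.

\section{Proofs}\label{se4}
In Subsections \ref{sub2} and \ref{sub3}, $\ell$ is fixed and $\Lambda$ is sufficiently small. The constants in $O(\cdot)$ there may depend on $\ell,d,p,C,\lambda$, but on nothing else.

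\subsection{An auxiliary result on the estimation error}

\begin{lemma}\label{le1}
Assume that $|m_t-f^*(\bX_t)|\le\delta$ for all $t$ and some fixed function $f^*$.

\noindent\textbf{a)} Let $\A=-\A$ be a finite set of at least two functions bounded by one, and let $f^*\in V\conv\A$. Then the estimate (\ref{greedy}) satisfies
\[
\EXP|\hat Y-m_{n+1}|^2\le c\cdot\big(\delta^2+V^2\sqrt{\log|\A|/N}\big).
\]
\textbf{b)} Let $f^*=\beta^T\varphi$ with $\|\beta\|\le V$, and assume $\varphi^T\varphi\le V\le N$ and $KNe^{-V/16}\le1$. Then the estimate (\ref{ridge}) satisfies
\[
\EXP|\hat Y-m_{n+1}|^2\le c\cdot(\delta^2+V^4K/N).
\]
\end{lemma}

\noindent\textbf{Proof.} Set $g=\hat f-f^*$ and let $P$ be the distribution of a window. The risk is at most $2\delta^2+2\EXP\int g^2dP$.

\textbf{a)} Set $V'=V/c_3$, $t_j=2/(j+2)$ and $E_j=\|Y-f_j\|_N^2-\|Y-f^*\|_N^2$. All $f_j$ lie in $V'\conv\A$. By (\ref{oracle}),
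\[
2\langle Y-f_j,V'a_j-f_j\rangle_N\ge2\langle Y-f_j,f^*-f_j\rangle_N\ge E_j .
\]
Hence $E_{j+1}\le(1-t_j)E_j+4t_j^2V'^2$, and induction gives $E_j\le16V'^2/(j+2)$ for $j\ge1$. Since $g\in2V'\conv\A$, we obtain
\[
\|g\|_N^2\le2\delta\|g\|_N+4V'\max_{a\in\A}\langle\epsilon,a\rangle_N+\frac{16V'^2}{N}
\]
and
\[
\int g^2dP\le\|g\|_N^2+4V'^2\max_{a,a'\in\A}\Big|\int aa'\,dP-\langle a,a'\rangle_N\Big| .
\]
Both maxima range over averages of $N$ independent centered sub-Gaussian variables. Their expectations are thus at most $c\sqrt{\log|\A|/N}$.

\textbf{b)} Let $\Sigma=\int\varphi\varphi^TdP$, let $\hat\Sigma$ be its empirical version, and set $\tau=V^2/N$ and $S=\hat\Sigma+\tau\,\mathrm{Id}$. Let $\Gamma$ be the smallest number with $\Sigma\preceq\Gamma S$. We always have $\Gamma\le V/\tau\le N$.

By the matrix Chernoff inequality (Tropp (2012), Theorem 1.1), a sum of independent positive semidefinite $K\times K$ matrices of norm at most $u$, whose expectation is the identity, has an eigenvalue below $1/2$ with probability at most $Ke^{-1/(8u)}$. We apply this to $(\Sigma+\tau\,\mathrm{Id})^{-1/2}S(\Sigma+\tau\,\mathrm{Id})^{-1/2}$ with $u=2/V$. This gives $\PROB\{\Gamma>2\}\le1/N$, so $\EXP\Gamma\le3$. Now
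\[
S^{1/2}(\hat\beta-\beta)=S^{-1/2}\langle m-f^*,\varphi\rangle_N+S^{-1/2}\langle\epsilon,\varphi\rangle_N-\tau S^{-1/2}\beta .
\]
Given the inputs, the expected squared Euclidean norms of the three terms are at most $\delta^2$, $cK/N$ and $\tau KV^2$. The assertion follows from $\int g^2dP\le\Gamma\cdot(\hat\beta-\beta)^TS(\hat\beta-\beta)$. \hfill$\Box$

\subsection{Approximation results for recursions}\label{sub2}
Let $\mathcal K$ be the product of the standard normal density on $\R^{d+1}$ and a polynomial, chosen so that $\int\mathcal K=1$ and the moments of order $1,\dots,q$ vanish. For $\nu\in\N$ let $G_\nu$ and $H_\nu$ be the convolutions of $G$ and $H$ with $\mathcal K$ at bandwidth $\Lambda^\nu$. They are entire functions which are real for real arguments.

The convolution reproduces polynomials of degree $q$. So if $P$ is the Taylor polynomial of degree $q$ of $H$ at a real point $y_0$, then $|H_\nu(y)-P(y)|\le c\Lambda^{p\nu}$ for all complex $y$ with $\|y-y_0\|\le2\Lambda^\nu$. Together with Cauchy's inequality this shows that, for $\|\im y\|\le\Lambda^\nu$,
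\begin{equation}\label{smooth}
|H_\nu|+\|\nabla H_\nu\|\le c,\quad|H_\nu-H_{\nu-1}|\le c\Lambda^{p(\nu-1)},\quad|\partial_zH_\nu|\le\lambda':=\lambda+c\Lambda^{\min\{1,p-1\}} .
\end{equation}
The first two bounds also hold for $G_\nu$. For small $\Lambda$ we have $\lambda'\le(1+\lambda)/2$ and $\lambda'^{\,b}\le2\Lambda$.

Fix a real window. For $i\ge1$ let $F_i$ map the state entering block $i$ to the state leaving it, and let $F_0=G(x_0,\cdot)$. Define $F_i^\nu$ in the same way with $H_\nu$ and $G_\nu$. By (\ref{smooth}), each step multiplies the modulus of the imaginary part of the state by at most $\lambda'$, and errors made in single steps add up geometrically. So for $|\im z|\le\Lambda^\nu$ we have
\begin{align}
|(F_i^\nu)'(z)|&\le2\Lambda,\qquad|\im F_i^\nu(z)|\le2\Lambda|\im z|&&(i\ge1),\label{block1}\\
|F_i^\nu(z)-F_i^{\nu-1}(z)|&\le c\Lambda^{p(\nu-1)},\qquad\sup_{\R}|F_i-F_i^\nu|\le c\Lambda^{p\nu}&&(i\ge0,\ \nu\ge2).\label{block2}
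\end{align}
For a vector $\nu\in\N^{I+1}$ define the smoothed recursion
\[
h_\nu(x)=F_0^{\nu_0}\circ F_1^{\nu_1}\circ\dots\circ F_I^{\nu_I}(0).
\]

\begin{lemma}\label{le2}
There is an integer $c_1\ge p$, depending only on $p$, with the following property. Up to a uniform error $O(\Lambda^{p\ell})$, $m_t$ is a fixed sum of $O(1)$ terms $\pm h_\nu(\bX_t)$, in which each $\nu$ belongs to an admissible pair.
\end{lemma}

\noindent\textbf{Proof.} By contraction, $m_t=F_0\circ\dots\circ F_I(0)+O(\Lambda^I)$.

\emph{In the first step} we expand this composition from the outside. We say that an entire function $g$ has type $(\kappa,\mu)$ at stage $i$ if
\[
|g'(z)|=O(\Lambda^{\kappa-\mu})\qquad\mbox{for }|\im z|\le4^{-i}\Lambda^\mu .
\]
Set $\mu_*=\lceil2p/(p-1)\rceil$. We start at stage $0$ with the identity, which has type $(0,\mu_*)$.

Let $g$ have type $(\kappa,\mu)$ at stage $i$, with $\kappa\le p\ell$ and $\mu\ge\mu_*$. Set $\underline\nu=\max\{\mu_*,\lceil\mu/p\rceil\}$, and let $\bar\nu$ be the smallest integer with $\bar\nu\ge\underline\nu$ and $\kappa-\mu+p\bar\nu>p\ell$. By (\ref{block2}) we have on $\R$
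\[
g\circ F_i=g\circ F_i^{\underline\nu}+\sum_{\nu=\underline\nu+1}^{\bar\nu}\big(g\circ F_i^\nu-g\circ F_i^{\nu-1}\big)+O(\Lambda^{p\ell}).
\]
We claim that the term with index $\nu$ has type $(\kappa',\mu')$ at stage $i+1$, where
\[
\mu'=\max\{\mu-1,\nu\},\qquad\kappa'=\begin{cases}\kappa&\mbox{if }\nu=\underline\nu,\\ \kappa-\mu+p(\nu-1)&\mbox{if }\nu>\underline\nu.\end{cases}
\]
Note that $\kappa\le\kappa'\le p\ell$ and $\mu'\ge\mu_*$.

Let $i\ge1$ and $|\im z|\le4^{-i}\Lambda^{\mu'}/2$. By (\ref{block1}), the arguments of $g$ lie in the strip where $g'$ is controlled. For the first term the claim follows from the chain rule and (\ref{block1}). Each difference is $O(\Lambda^{\kappa'})$ by (\ref{block2}), and Cauchy's inequality gives the claim on the strip of half the width. For $i=0$ the claim follows directly from (\ref{smooth}) and Cauchy's inequality, because $g$ is the identity.

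We repeat this for $i=0,\dots,I$ and evaluate at $0$. The resulting tree of terms depends only on $p$ and $\ell$. A leaf with indices $\nu_0,\dots,\nu_I$ is a signed sum of at most $2^{I+1}$ functions $h_{\nu'}$ with $\mu_*\le\nu_i'\le\nu_i$.

\emph{In the second step} we verify (\ref{adm}). Along the path to a leaf, let $(\kappa_i,\mu_i)$ be the type after block $i$, and let $(\kappa_{-1},\mu_{-1})=(0,\mu_*)$. Set $u_i=(\kappa_i-\kappa_{i-1})/p\ge0$, so that $\sum u_i\le\ell$. The nonnegative integers $e_i=\mu_i-\mu_*$ satisfy
\begin{equation}\label{drift}
e_i\le\max\{e_{i-1}-1,0\}+u_i .
\end{equation}
To see this, note that $\mu_{i-1}/p\le\mu_{i-1}-2$ by the choice of $\mu_*$. If $\nu_i=\underline\nu$, this gives $\mu_i=\max\{\mu_{i-1}-1,\mu_*\}$. Otherwise $\nu_i=u_i+1+\mu_{i-1}/p\le u_i+\mu_{i-1}-1$.

By (\ref{drift}), the quantity $e_i+\sum_{j>i}u_j$ is at most $\ell$, never increases, and drops by at least one after every index $i$ with $e_i\ge1$. So the $j$-th positive value among the $e_i$ is at most $\ell+1-j$. Hence
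\[
\mu_i\le\ell+\mu_*\qquad\mbox{and}\qquad\sum_{i=0}^I\mu_i\le\frac{\ell(\ell+1)}2+(I+1)\mu_* .
\]
Finally, $\nu_i\le\mu_{i-1}/p+u_i+\mu_*$ in both cases. Summation gives the last condition in (\ref{adm}). \hfill$\Box$

\begin{lemma}\label{le3}
For $\A=\A_1$ and for $\A=\A_2$ there is $f^*\in V\conv\A$ such that $m_t-f^*(\bX_t)=O(\Lambda^{p\ell})$ uniformly.
\end{lemma}

\noindent\textbf{Proof.} By Lemma \ref{le2} it suffices to approximate one function $h_\nu$, with $(\nu,\mu)$ admissible, up to $O(\Lambda^I)$ by a combination of elements of $\A$ whose absolute coefficients sum to $o(V)$.

\emph{In the first step} we consider $\A_1$. Let $t\in(0,1]$. Perturb the real inputs of block $i$ by complex numbers of size at most $t\Lambda^{\mu_i+2}$, and the real state entering the block by $O(t\Lambda^{\mu_i+1})$. Since $\nu_i\le\mu_i$, the bounds (\ref{smooth}) apply throughout the block. For $i\ge1$ the state leaving the block therefore changes by
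\begin{equation}\label{pert}
O(t\Lambda^{\mu_i+2})=O(t\Lambda^{\mu_{i-1}+1}),
\end{equation}
and the argument can be repeated in block $i-1$.

Write $h_\nu(x)=\Phi(u,\Psi(v))$, where $u$ consists of the blocks $0,\dots,i^*$ and $\Psi(v)$ is the state entering block $i^*$. Let $Q\times Q'\in\Pi(\mu+3)$. Let $\Delta(Q)$ and $\Delta(Q')$ be the complex polydiscs with radii $\Lambda^{\mu_i+2}$ around the lower corners of $Q$ and $Q'$. Set $\rho=\Lambda^{\mu_{i^*}+1}$, and let $\zeta(Q')$ be a multiple of $\Lambda\rho$ nearest to the value of $\Psi$ at the corner of $Q'$. There are $O(\Lambda^{-R})$ possible values of $\zeta(Q')$.

By (\ref{pert}), the function $w=(\Psi-\zeta(Q'))/\rho$ is $O(1)$ on $\Delta(Q')$ and $O(\Lambda)$ on $Q'$. Also, for real $\zeta$, the function $\Phi(u,\zeta+\rho w)$ is bounded by $c$ for $u\in\Delta(Q)$ and $|w|\le1$. Expansion in $w$ gives
\[
h_\nu(x)=\sum_{j=0}^I\Phi_{\zeta(Q'),j}(u)\cdot w(v)^j+O(\Lambda^I)\qquad\mbox{on }Q\times Q',
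\]
where $|\Phi_{\zeta,j}|\le c$ on $\Delta(Q)$.

In the rescaled coordinates both polydiscs have radius $1/\Lambda$. We replace $\Phi_{\zeta,j}$ and $w^j$ by their Taylor polynomials of total degree $I$. By Cauchy's inequality their coefficients are $O(1)$. The same inequality, applied on complex lines through the corner, shows that the errors on $Q$ and $Q'$ are $O(\Lambda^I)$, whatever the number of variables. Now insert $1=\sum_\zeta1_{\{\zeta(Q')=\zeta\}}$. Up to $O(\Lambda^I)$, the function $h_\nu$ becomes a sum of $O(\Lambda^{-R}b^{2I})=o(V)$ terms $a(Q)a'(Q')\tilde x^{\bj}$ with $a,a'=O(1)$. This suffices, because every vector with entries in $[-1,1]$ is a convex combination of sign vectors.

\emph{In the second step} we consider $\A_2$. Fix a cell of $\Pi(\nu+1)$. For each block $i$ divide $[-c_2,c_2)$ into intervals of length $\Lambda^{\nu_i+1}$, and let $J$ be one of them. We run block $i$ of $h_\nu$ from the left endpoint of $J$, with the inputs at the corner of the cell, and call this the reference orbit. By contraction, every orbit which starts in $J$ and has its inputs in the cell stays within $O(\Lambda^{\nu_i+1})$ of it.

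In each step of the block, replace $H_{\nu_i}$ (or $G_{\nu_0}$) by its Taylor polynomial of degree $R$ at the reference point. By (\ref{smooth}) and Cauchy's inequality, its coefficients in the monomial basis are $O(\Lambda^{-R\nu_i})=o(V)$. We round them to multiples of $\Lambda^R$. The resulting polynomial has error $O(\Lambda^R)$ within distance $O(\Lambda^{\nu_i+1})$ of the reference point. Since $R\ge\nu_i+2$, induction over the steps shows that the polynomial orbit stays within $O(\Lambda^R)$ of the exact one.

Now run through the blocks $I,\dots,0$, each time using the polynomials for the interval which contains the current state. All states stay in $[-c_2,c_2)$, and the result is $h_\nu(x)+O(\Lambda^R)$. On the cell, this result is the sum over all tuples $(J_0,\dots,J_I)$ of $c_2$ times a member of $\mathcal L$. For a fixed tuple, the members for the different cells form an element of $\A_2$. The number of tuples is $O(\Lambda^{-(R-1)(I+1)})=o(V)$. \hfill$\Box$

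\subsection{Proof of the upper bounds in Theorems \ref{th1} and \ref{th2}}\label{sub3}
As $\Lambda\to0$ we have
\begin{equation}\label{logM}
\log M=(1+o(1))\cdot\frac{d\cdot(\log\Lambda)^2}{\log(1/\lambda)},\qquad V=M^{o(1)},\qquad|\mathcal L|=\Lambda^{-O(b)}=M^{O(1)} .
\end{equation}
By (\ref{adm}) and the choice of $i^*$, both $\sum_{i\le i^*}\mu_i$ and $\sum_{i>i^*}\mu_i$ are at most $\ell^2/4+c_1\ell$. Counting cells and using $I+1\le2c_1\ell$, we get
\[
K\le M^{\frac{\ell^2}2+7c_1\ell+o(1)},\quad\log|\A_1|\le M^{\frac{\ell^2}4+7c_1\ell+o(1)},\quad\log|\A_2|\le M^{\frac{\ell^2}{2p}+7c_1\ell+o(1)} .
\]
Let $\vartheta=1$ for the linear estimate and $\vartheta=\theta$ for the estimate (\ref{greedy}). Set $E=\ell^2/(2\vartheta)+8c_1\ell$, and choose the smallest $\Lambda$ with $M^E\le n$. Then $n$ and $N$ are both $M^{E+o(1)}$.

We apply Lemma \ref{le1} with the function $f^*$ of Lemma \ref{le3}. For part b), note that every element of $V\conv\A_1$ has the form $\beta^T\varphi$ with $\|\beta\|\le V$, that $\varphi^T\varphi=O(b^{2I})$, and that $V/\log n\to\infty$. In both parts the second term of the bound is at most $M^{-1/2+o(1)}=o(\Lambda^{2p\ell})$. By (\ref{logM}),
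\[
\RR_n(\hat Y)=O(\Lambda^{2p\ell})\le\exp\left(-(1+o(1))\cdot\sqrt{\frac{\vartheta}{1+16c_1\vartheta/\ell}}\cdot\gamma_n\right).
\]
Choosing $\ell$ large gives both upper bounds.

It remains to check that (\ref{greedy}) is efficient. For $\A_1$, fix the admissible pair and the monomial. Then $\langle Y-f_j,a\rangle_N$ is a bilinear form in $\sigma$ and $\sigma'$ with at most $n$ rows and columns, so the algorithm of Alon and Naor achieves (\ref{oracle}). For $\A_2$, fix the admissible pair. Then the maximization splits into one search through $\mathcal L$ for each cell, and $|\mathcal L|=n^{O(1)}$. Members of $\mathcal L$ can be evaluated exactly, since the composed polynomials have degree at most $R^{Ib+1}=n^{o(1)}$. Finally, rounding the data keeps the windows i.i.d.\ and only adds $O(2^{-n})$ to $\delta$ in the proof of Lemma \ref{le1}. \hfill$\Box$

\subsection{A bound on a small ball probability}
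For a linear functional $\Xi$ set $\|\Xi\|_*=\sup\{|\Xi(f)|:f:\R^d\to\R,\ \|f\|_{C^p}\le1\}$. The next lemma bounds the probability that weighted random points nearly cancel on all smooth functions. They can do so in pairs or in one large cluster, and these two possibilities produce the two terms in $\theta=\max\{2,p\}$.

\begin{lemma}\label{le4}
Let $X_1,\dots,X_k$ be independent and uniform on $[0,1]^d$. Let $w_1,\dots,w_k$ be nonzero real numbers, let $w^*\ge\max\{3,|w_1|,\dots,|w_k|\}$, and set $\Xi(f)=\sum_iw_if(X_i)$.

\noindent\textbf{a)} We have
\[
\PROB\{\|\Xi\|_*\le1\}\le(c\,k\log w^*)^{ck}\cdot\prod_{i=1}^k|w_i|^{-d/\theta}.
\]
\textbf{b)} For $\mathcal J\subseteq\{1,\dots,k\}$ and $\delta\in(0,1)$ we have
\[
\PROB\{\|\Xi\|_*\le1,\ \|X_i-X_j\|>\delta\mbox{ for all }i\ne j\mbox{ in }\mathcal J\}\le\Big(\frac{c\,k\log w^*}{\delta}\Big)^{ck}\prod_{j\in\mathcal J}|w_j|^{-d}.
\]
\end{lemma}

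\noindent\textbf{Proof.} We may assume that $|w_1|\ge\dots\ge|w_k|$ and that the points are distinct.

\emph{In the first step} we arrange the points in a tree. For $l\ge0$ join $i$ and $j$ if $\|X_i-X_j\|\le2^{-l}$. Call the connected components $l$--clusters, and call the smallest index in a cluster its leader. Let $l_i$ be the smallest $l$ for which $i$ leads its $l$--cluster. Denote this cluster by $\mathcal C_i$ and set $\rho_i=2^{-l_i}$.

For $i\ge2$ let the parent $\pi(i)<i$ be the leader of the $(l_i-1)$--cluster of $i$. If $\pi(j)=i$, then $l_j>l_i$ and $\mathcal C_j\subseteq\mathcal C_i$. If $j\in\mathcal C_i\setminus\{i\}$, then $l_j>l_i$ and so $\pi(j)\in\mathcal C_i$. Thus $\mathcal C_i$ consists of $i$ and its descendants. Set
\[
U_1=X_1,\qquad U_i=X_i-X_{\pi(i)}\quad(i\ge2),\qquad W_i=\sum_{j\in\mathcal C_i}w_j .
\]
Then $\|U_i\|\le\min\{1,2k\rho_i\}$.

\emph{In the second step} we derive constraints from $\|\Xi\|_*\le1$. The points of $\mathcal C_i$ form a set of diameter at most $k\rho_i$, at distance more than $\rho_i$ from all other points. Smoothing the indicator of its $\rho_i/2$--neighborhood gives a function $\chi$ which equals one at these points, is supported in their $\rho_i$--neighborhood, and has derivatives of order $j\le q+1$ bounded by $c\rho_i^{-j}$. We apply $\Xi$ to $\chi$ and to the components of $\chi(x)(x-X_i)$. For some $c_5\ge1$ this gives
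\begin{equation}\label{moments}
|W_i|\le c_5\rho_i^{-p},\qquad\Big\|\sum_{j\in\mathcal C_i\setminus\{i\}}W_jU_j\Big\|=\Big\|\sum_{j\in\mathcal C_i}w_j(X_j-X_i)\Big\|\le c_5k\rho_i^{1-p}.
\end{equation}
Call $i$ \emph{heavy} if $|w_i|>2c_5k\rho_i^{-p}$, and \emph{light} otherwise. Let $i$ be heavy. Then $|W_i|\le|w_i|/2$ and $W_i=w_i+\sum_{\pi(j)=i}W_j$. So some child $j$ of $i$ satisfies $|W_j|\ge|w_i|/(2k)$. We fix such a child $j(i)$ and call it the partner of $i$. It is light, because
\[
|w_j|\le|w_i|\le2k|W_j|\le2c_5k\rho_j^{-p}.
\]
Different heavy indices have different partners.

\emph{In the third step} we bound volumes. A pattern consists of the map $\pi$, the set of heavy indices, their partners and their values $\rho_i$. Heavy indices satisfy $|w_i|^{-1/p}\le\rho_i\le1$, so there are at most $(ck\log w^*)^{2k}$ patterns. Fix one of them. It determines all $\mathcal C_i$ and $W_i$, and the following constraints hold.
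\begin{itemize}
\item If $j$ is light, then $\|U_j\|\le ck^2\min\{1,|w_j|^{-1/p}\}$.
\item If $i$ is heavy, then $\|U_i\|\le2k\rho_i$.
\item If $i$ is heavy, then by (\ref{moments}) the vector $U_{j(i)}$ lies within $ck^2\rho_i^{1-p}/|w_i|$ of a fixed linear function of the $U_j$ with $j\in\mathcal C_i\setminus\{i,j(i)\}$.
\end{itemize}
Every partner which occurs in this linear function belongs to a heavy index larger than $i$. So we can integrate out the partners in the order of increasing $i$, and then the remaining variables. The map $(X_i)\mapsto(U_i)$ preserves volume. Hence the probability that $\|\Xi\|_*\le1$ and that the pattern occurs is at most
\begin{equation}\label{volume}
(ck^2)^{dk}\cdot\prod_{j\ \mathrm{light,\ not\ a\ partner}}\min\{1,|w_j|^{-d/p}\}\cdot\prod_{i\ \mathrm{heavy}}\Big(\frac{\rho_i^{2-p}}{|w_i|}\Big)^d .
\end{equation}
We have $\min\{1,|w_j|^{-d/p}\}\le|w_j|^{-d/\theta}$. For heavy $i$ we use $\rho_i\le1$ if $p\le2$, and $\rho_i\ge|w_i|^{-1/p}$ if $p>2$. This yields
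\[
\frac{\rho_i^{2-p}}{|w_i|}\le|w_i|^{-2/\theta}\le\min\big\{1,|w_iw_{j(i)}|^{-1/\theta}\big\},
\]
and a) follows.

For b) choose $l$ with $\delta/(2k)<2^{-l}\le\delta/k$. On the event in b), the indices $j\in\mathcal J$ lie in different $l$--clusters. Their leaders $i$ are distinct and satisfy $|w_i|\ge|w_j|$ and $\rho_i>\delta/(2k)$. Set $u_j=2c_5k(2k/\delta)^p/|w_j|$. If $i$ is heavy, its factor in (\ref{volume}) is at most $u_j^d$. If $i$ is light, then $u_j\ge1$. All other factors of the two products are at most one. So for every pattern which can occur, the two products together are at most $\prod_{j\in\mathcal J}u_j^d$. \hfill$\Box$

\subsection{Proof of the lower bounds in Theorems \ref{th1} and \ref{th2}}
Let $(D,\vartheta)=(1,1)$ for Theorem \ref{th1} and $(D,\vartheta)=(D_n,\theta)$ for Theorem \ref{th2} b). Fix $\eta>0$ and set
\[
L=\left\lceil(1+\eta)\sqrt{\frac{2\vartheta\log n}{d\log(1/\lambda)}}\,\right\rceil,\quad A=\left\lceil\frac{\log(2D+2)}{\log(1/\lambda)}+\sqrt L\right\rceil,\quad T=D^4L^{12}.
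\]
Then $A=o(L)$ and $\log T=o(L)$. We show $\RR_n(\hat Y)\ge\lambda^{2pL}e^{-o(L)}$ for all estimates of degree $D$. Since $\eta$ is arbitrary, this proves both lower bounds.

\emph{In the first step} we define a prior distribution on the models. The inputs are uniform on $[0,1]^d$ and the errors are standard normal. Let $\omega(y)=\exp(-1/(1-y^2))$ for $|y|<1$ and $\omega(y)=0$ otherwise. This function satisfies $|\omega^{(j)}|\le c^j(j!)^2$ for all $j\ge0$.

Take a sufficiently regular, compactly supported wavelet basis on $\R^d$ (Meyer (1992)). Let $\mathcal W_l$ be the set of its members of level $l\ge0$ whose support meets $[0,1]^d$, normalized in the supremum norm. The scaling functions are included in $\mathcal W_0$. We use three standard properties:
\begin{itemize}
\item Every point lies in the support of at most $c$ members of $\mathcal W_l$.
\item We have $\|\sum_{\psi\in\mathcal W_l}\xi_\psi\psi\|_{C^p}\le c\,2^{lp}\max|\xi_\psi|$.
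\item Every $g$ with $\|g\|_{C^p}\le1$ has on $[0,1]^d$ a uniformly convergent expansion whose coefficients of level $l$ are bounded by $c\,2^{-lp}$.
\end{itemize}
Let the $\xi_\psi$ be independent with density proportional to $\omega$, and set
\[
f=\frac{c_6}{L^2}\sum_{l<L^2}2^{-lp}\sum_{\psi\in\mathcal W_l}\xi_\psi\psi .
\]
Here $c_6>0$ is so small that always $\|f\|_{C^p}\le(1-\lambda)/2$. Let $\phi$ be independent of $f$ and uniform on $[0,2\pi]$. Fix a smooth, compactly supported function $\iota$ with $|\iota'|\le1$ and $\iota(z)=z$ for $|z|\le5$. With $a=\lambda^AA^{-p-1}$ and $\alpha=(a\lambda^L)^p/L$ define
\begin{align*}
H(x,z)&=\lambda\cdot\iota(z)+a\cdot\big(8\lambda^{-A}\omega(Ax^{(1)})+f(x)\big),\\
G(x,z)&=\alpha\cdot\omega(2Ax^{(1)})\cdot\omega(z/a)\cdot\cos(\lambda^{-L}z/a+\phi).
\end{align*}
For large $n$ these functions satisfy (\ref{class}) and the states stay in $[-5,5]$. Thus
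\[
m_t=\alpha\cdot\omega(2AX_t^{(1)})\cdot\omega(S_t)\cdot\cos(\lambda^{-L}S_t+\phi),
\]
where
\[
S_t=\sum_{j\ge1}\lambda^{j-1}\big(8\lambda^{-A}\omega(AX_{t-j}^{(1)})+f(X_{t-j})\big).
\]
Note that $\alpha=\lambda^{pL}e^{-o(L)}$, and that $f$ contributes at most $1/2$ to $|S_t|$.

Call $t$ \emph{active} if $X_t^{(1)}<1/(2A)$ and $X_{t-j}^{(1)}\ge1/(2A)$ for $j=1,\dots,A$. If the second condition fails, then $S_t>1$, because $\omega(1/2)>1/4$. So $m_t=0$ unless $t$ is active. Active times are more than $A$ apart.

Let $E_0$ be the event that $X_{n+1}^{(1)}\le1/(4A)$ and $X_{n+1-j}^{(1)}\ge1/A$ for $j=1,\dots,2A$. Then $\PROB(E_0)\ge c/A$. On $E_0$ the time $n+1$ is active and, for large $n$, $|S_{n+1}|\le3/4$. Write $\EXP'$ for the expectation over the prior and the errors, given all inputs and the auxiliary randomness. Then
\begin{equation}\label{signal}
\EXP'm_{n+1}^2\ge c\alpha^2\qquad\mbox{on }E_0 .
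\end{equation}

\emph{In the second step} we show that no short integer combination of the phases is nearly independent of $f$. Let $\mathcal S$ be the set of all $r\in\Z^{n+1}$ with $r_{n+1}=1$ and $\sum_{t\le n}|r_t|\le D$ whose support $n+1=t_0>t_1>\dots>t_h$ has all gaps larger than $A$. The part of $\lambda^{-L}\sum_tr_tS_t$ which depends on $f$ is
\[
\sum_{u\le n}w_uf(X_u),\qquad\mbox{where}\quad w_u=\sum_{t>u}r_t\lambda^{t-u-1-L}.
\]
Set $g_i=\min\{L,t_i-t_{i+1}\}$ for $i<h$, and $g_h=L$. Let $\Xi_r(f)$ be the part of this sum over the indices $u=t_i-j$ with $1\le j\le g_i$. It has at most $(D+1)L$ terms, and the omitted weights have absolute sum at most $cD$. Because $(D+1)\lambda^A\le1/2$, the summand $t=t_i$ dominates $w_{t_i-j}$, and
\[
|w_{t_i-j}|\ge\tfrac12\lambda^{j-1-L}\qquad(1\le j\le g_i).
\]
We have $\sum_{j=1}^g(L+1-j)\ge gL/2$ for $g\le L$. So Lemma \ref{le4} a), applied to the weights $w_u/T$, gives
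\begin{equation}\label{single}
\PROB\{\|\Xi_r\|_*\le T\}\le\prod_{i=0}^h\beta^{g_i},\qquad\mbox{where}\quad\beta=\lambda^{dL/(2\theta)}e^{o(L)}
\end{equation}
does not depend on $r$. Let $E_1$ be the event that $\|\Xi_r\|_*>T$ for all $r\in\mathcal S$.

Suppose first that $\vartheta=\theta$. By the choice of $L$ we have $Dn\beta^L\to0$, and also $D\beta\to0$. Summing (\ref{single}) over the gaps and over the values $r_{t_i}$ gives
\[
\PROB(E_1^c)\le\beta^L\sum_{h\ge0}\Big(2D\Big(\sum_{g=1}^{L-1}\beta^g+n\beta^L\Big)\Big)^h\le2\beta^L .
\]
Suppose next that $D=\vartheta=1$. The vectors with $h=0$ or $g_0<L$ contribute at most $2L\beta^L$ by (\ref{single}). The probability that two of $X_{n+1-L},\dots,X_n$ are within distance $\delta=L^{-4}$ is at most $L^{-2}$. To the at most $2n$ remaining vectors we apply Lemma \ref{le4} b), with these $L$ indices as $\mathcal J$. They contribute at most $2n\lambda^{dL^2/2}e^{o(L^2)}$, which is exponentially small in $L^2$.

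In both cases $\PROB(E_1^c)=o(1/A)$, and hence $\PROB(E_0\cap E_1)\ge c/A$.

\emph{In the third step} we show that on $E_0\cap E_1$, with $m=(m_1,\dots,m_n)$,
\begin{equation}\label{corr}
|\EXP'\{m_{n+1}\cdot m^{\bj}\}|\le c\,e^{-DL^3}\qquad\mbox{for all }|\bj|\le D .
\end{equation}
We may assume that $\bj$ is supported on active times. We expand the cosines into exponentials. Up to complex conjugation and factors of modulus at most one which do not depend on $f$, the product becomes an average of terms
\begin{equation}\label{term}
\omega(S_{n+1})\cdot\prod_{t\le n}\omega(S_t)^{j_t}\cdot\exp\Big(\mathrm i\sum_uw_uf(X_u)\Big),
\end{equation}
with weights $w_u$ belonging to some $r\in\mathcal S$.

The wavelet expansion gives $T<\|\Xi_r\|_*\le c\sum_l2^{-lp}\sum_{\psi\in\mathcal W_l}|\Xi_r(\psi)|$. The levels $l\ge L^2$ contribute at most $cD\lambda^{-L}2^{-L^2}\le1$, and each level has at most $cDL$ nonzero terms. So there are $l<L^2$ and $\psi\in\mathcal W_l$ with $2^{-lp}|\Xi_r(\psi)|\ge cT/(DL^3)$. The omitted weights change this value by at most $cD$. Therefore the phase in (\ref{term}) is an affine function of $\xi_\psi$ whose slope $\zeta$ satisfies
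\[
|\zeta|\ge cT/(DL^5)=cD^3L^7 .
\]
Fix all other coefficients. The density of $\xi_\psi$ times the remaining part of (\ref{term}) is, up to a constant, a product of at most $D+2$ copies of $\omega$. Each is composed with an affine function of $\xi_\psi$ whose slope has modulus at most one. By the Leibniz rule, the $j$-th derivative of this product is bounded by $c(cDj^2)^j$. Integrating by parts $j$ times bounds the integral over $\xi_\psi$ by $c(cDj^2/|\zeta|)^j$. For $j=DL^3$ this is at most $c(c/L)^j$, and (\ref{corr}) follows.

\emph{In the fourth step} we bound the risk. Fix inputs in $E_0\cap E_1$ and the auxiliary randomness. The mean of $\hat Y$ under $Y\sim\mathcal N(m,\mathrm{Id})$ is a polynomial $P(m)$ of degree at most $D$. Let $B$ be the sum of the absolute values of its coefficients.

For $m^0\in[-1,1]^n$ expand $\hat Y=\sum_{|\bj|\le D}a_{\bj}\mathrm{He}_{\bj}(Y-m^0)$ into Hermite polynomials. Then $P(m)=\sum a_{\bj}(m-m^0)^{\bj}$, and the second moment of $\hat Y$ under $\mathcal N(m^0,\mathrm{Id})$ equals
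\[
\sum\bj!\,a_{\bj}^2\ge(n+1)^{-D}\Big(\sum|a_{\bj}|\Big)^2\ge(4n+4)^{-D}B^2 .
\]
This holds for every $m^0$, and so it also bounds $\EXP'\hat Y^2$ from below. With (\ref{signal}) and (\ref{corr}) we get
\begin{align*}
\EXP'|\hat Y-m_{n+1}|^2&\ge c\alpha^2-cBe^{-DL^3}+(4n+4)^{-D}B^2\\
&\ge c\alpha^2-c(4n+4)^De^{-2DL^3}.
\end{align*}
The last term is $o(\alpha^2)$, because $\log n=O(L^2)$. Hence the risk averaged over the prior is at least $c\alpha^2/A=\lambda^{2pL}e^{-o(L)}$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}
By appending zeros to $\mathbf s$ and random bits to $\mathbf a$, we may assume $r=v^2$. We identify $\FF_2^r$ with $\FF^v$, where $\FF$ is the field with $2^v$ elements, and set
\[
\Phi(u,\xi)=\xi\cdot(1,u,\dots,u^{v-1})\qquad(u,\xi\in\FF).
\]
Fix an odd integer $B\ge\max\{3,1/\lambda\}$. Set $L=\lceil2p+1\rceil v$ and $\alpha=B^{-(2\lceil p\rceil+1)L}$. Since $\log(1/\alpha)=O(v)$, we can choose $n$ with $\log n$ of order $v^{1/\kappa}$ such that $\RR_n(\hat Y)\le\alpha^3$. Because $\kappa>1/2$, we have $n\le2^{v^2/2}$ for large $v$.

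\emph{In the first step} we define a model which depends on $\mathbf s$. With probability $1/L$ the input is the \emph{marker} $0$. Otherwise it is uniform on $4^v$ equidistant points of $[1/2,1]\times\{0\}^{d-1}$. We call these points \emph{ordinary} and identify them with the pairs $(u,\xi)$. Let $y(u,\xi)=\langle\Phi(u,\xi),\mathbf s\rangle\in\{0,1\}$. A sum of bump functions with disjoint supports gives a function $f$ which equals $B^{-L-1}y$ at the ordinary points and satisfies $\|f\|_{C^p}\le cB^{-L}4^{pv}\to0$.

Let $\omega_0:\R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $(-2,2)$. With $\chi(x)=\omega_0(4x^{(1)})$ and $\iota$ as above, set
\begin{align*}
H(x,z)&=4\chi(x)+(1-\chi(x))\cdot(\iota(z)/B+f(x)),\\
G(x,z)&=\alpha\cdot\chi(x)\cdot\omega_0(B^Lz-4)\cdot\cos(\pi B^{2L}z).
\end{align*}
These functions satisfy (\ref{class}) for large $v$. Suppose that the last marker was followed by $j$ ordinary inputs with bits $y_1,\dots,y_j$, listed from the most recent one. Then the state $z$ satisfies
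\[
B^Lz=4B^{L-j}+\sum_{i=1}^jB^{-i}y_i .
\]
This number lies in $[4,4.5]$ if $j=L$, and outside $(2,6)$ otherwise. For $j=L$, the number $B^{2L}z$ is an integer with the same parity as $\sum y_i$.

Call $t$ \emph{active} if $X_t$ and $X_{t-L-1}$ are markers and the $L$ inputs between them are ordinary. We have shown that $m_t=0$ for inactive $t$, and that for active $t$
\[
m_t=\alpha\cdot(-1)^{\langle\mathbf a_t,\mathbf s\rangle},\qquad\mbox{where}\quad\mathbf a_t=\sum_{j=1}^L\Phi(X_{t-j}).
\]
Different active times use disjoint sets of ordinary inputs. A given time is active with probability at least $1/(4L^2)$.

\emph{In the second step} we simulate the data from LPN samples, conditionally on $n+1$ being active. For the times $-L,\dots,n+1$ we draw the positions of the markers and all components $u$. The $L\ge3v$ components $u$ before an active time take fewer than $v$ distinct values with probability at most $2^{v^2}(v2^{-v})^{3v}\le2^{-v^2}$. If this happens for some active time, we stop.

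Otherwise the Vandermonde determinant shows that $\mathbf a_t$ is a surjective linear function of the $L$ components $\xi$. For each active $t\le n$ we take a new LPN sample $(\mathbf a,b')$ and draw these components uniformly from the solutions of $\mathbf a_t=\mathbf a$. For $t=n+1$ we do the same with a uniform vector $\mathbf a$ of our own. All other components $\xi$ are drawn uniformly. This gives the correct distribution of the inputs.

For inactive $t\le n$ let $Y_t$ be standard normal. For active $t\le n$ draw $|Y_t|$ as the modulus of an $\mathcal N(\alpha,1)$ variable. Give it the sign $(-1)^{b'}$ with probability $\min\{1,1/2+\tanh(\alpha|Y_t|)\}$, and the opposite sign otherwise. Given the inputs, $(-1)^{b'}$ has mean $m_t/(2\alpha)$. So if $|Y_t|\le1/(2\alpha)$, the sign has conditional mean $\tanh(m_t|Y_t|)$, exactly as under $\mathcal N(m_t,1)$.

The rounded normal variables can be sampled with error $2^{-n}$ in polynomial time. Altogether the simulation has total variation error $O(2^{-v^2/2})$.

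\emph{In the third step} we recover $\mathbf s$. We run the estimate on the simulated data. By Markov's inequality, the sign of $\hat Y$ differs from $(-1)^{\langle\mathbf a,\mathbf s\rangle}$ with probability at most
\[
4L^2\RR_n(\hat Y)/\alpha^2+O(2^{-v^2/2})=o(1/r).
\]
For each unit vector $\mathbf e_i$ we do this with $\mathbf a$ and with $\mathbf a+\mathbf e_i$, both of which are uniform. With probability tending to one all $2r$ answers are correct, and they determine $\mathbf s$. The running time is polynomial in $n$ and $r$, and hence it is $\exp(O(r^{1/(2\kappa)}))$. \hfill$\Box$

\end{document}
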